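\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Her}{Her}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}
\title{\bf Continuous branches of $A_{T,S}^{(2)}$ on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outer inverse $A_{T,S}^{(2)}$ survives every small perturbation of $A$, even one that changes the rank.
We ask how many norm continuous formulas are needed to give a nonzero outer inverse of every operator in a class,
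when $T$ and $S$ may depend on $A$. The underlying spaces are complex Hilbert spaces.
For the class defined by a finite set of nonzero finite ranks, the answer is exactly the number of ranks.
When both spaces are infinite dimensional, no finite number suffices for the compact operators of infinite rank,
but a single formula serves all non-compact operators. It can be chosen with infinite rank and with norm at most
$(1+\varepsilon)/\|A\|_e$, where $\|A\|_e$ is the essential norm. No formula is uniformly continuous on the
operators with $\|A\|=\|A\|_e=1$.
\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are complex Hilbert spaces, and $B(X,Y)$ is the space of bounded operators from $X$ to $Y$
with the norm topology. We write $R(A)$ for the range of $A$, $N(A)$ for its kernel, and $A^+$ for its
Moore--Penrose inverse when $R(A)$ is closed. An outer inverse of $A$ is an operator $G\in B(Y,X)$ with $GAG=G$.
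It is determined by $T=R(G)$ and $S=N(G)$, and is denoted by $A_{T,S}^{(2)}$.

On matrices, $A^+$ is continuous as long as the rank is fixed, and discontinuous where the rank jumps \cite{St}.
For Hilbert space versions, and for decompositions of sets of closed range operators adapted to $A^+$,
see \cite{CM,CMM,Iz}. Outer inverses behave better: they persist under all small perturbations of $A$
(see Nashed and Chen \cite{NC}). Du and Xue \cite{DX1,DX2} showed, with explicit bounds, that $T$ and $S$ may be
perturbed at the same time. Boasso \cite{Bo} later characterized the continuity and differentiability of a given
family of outer inverses. These results start from an outer inverse, or a family of them, that has already been chosen.

We ask whether the local choices fit together. A \emph{branch} on a set $\mathcal C\subset B(X,Y)$ is a continuous
map $G\colon\mathcal C\to B(Y,X)$ such that
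\begin{equation}\label{branch}
G(A)AG(A)=G(A)\neq0\qquad(A\in\mathcal C).
\end{equation}
So $G(A)=A^{(2)}_{T(A),S(A)}$, and all that is prescribed about the subspaces is $T(A)\neq\{0\}$.
Let $\nu(\mathcal C)$ be the least number of subsets, each carrying a branch, whose union is $\mathcal C$.
The subsets may be arbitrary, and $\nu(\mathcal C)=\infty$ if no finite number suffices.
This way of counting comes from Schwarz's genus \cite{Sc} and Smale's topological complexity \cite{Sm}.
To our knowledge it has not been studied for outer inverses.

The nonzero operators fall into the classes $\mathcal F_r$ (rank $r$, where $1\le r<\infty$),
$\mathcal K$ (compact, of infinite rank) and $\mathcal E$ (non-compact).
In this paper we determine $\nu$ for every union of these classes.
For a finite nonempty set $\Omega$ of positive integers not exceeding $\dim X$ and $\dim Y$, Theorem \ref{Tfin} gives
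$$
\nu\Big(\bigcup_{r\in\Omega}\mathcal F_r\Big)=|\Omega|.
$$
This is the number obtained by using $A^+$ on each rank separately, so the local stability of outer inverses
does not save a single branch. If $X$ and $Y$ are infinite dimensional, then
$$
\nu(\mathcal E)=1,\qquad \nu\Big(\mathcal E\cup\bigcup_{r\in\Omega}\mathcal F_r\Big)=|\Omega|+1,\qquad
\nu(\mathcal K)=\infty
$$
(Theorems \ref{Tess} and \ref{Tmain}). Thus one continuous outer inverse serves all non-compact operators,
whether or not their ranges are closed. However, no branch is uniformly continuous on
$\{A:\|A\|=\|A\|_e=1\}$ (Theorem \ref{Tunif}).

The main difficulty in the lower bounds is that, on each subset, the spaces $T(A)$ form a vector bundle of unknown
rank that need not be trivial. We handle this by treating eigenbases as additional unknowns in a fixed point problem.
This step uses complex scalars, and we make no claim about real spaces.

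\section{Preliminaries}

Projections are orthogonal, and $P_M$ is the projection onto a closed subspace $M$.
Put $\delta(M,N)=\sup\{\dist(x,N):x\in M,\ \|x\|\le1\}$. An operator $A$ is \emph{bounded below} (by $c>0$) on $M$
if $\|Ax\|\ge c\|x\|$ for $x\in M$. The essential norm $\|A\|_e$ is the distance from $A$ to the compact operators.
If $c<\|A\|_e$, the spectral subspace of $|A|=(A^*A)^{1/2}$ for $[c,\infty)$ is infinite dimensional.
We write $B_+$ for the positive part of a selfadjoint operator $B$. The following facts are standard.

\begin{proposition}[\cite{Iz,Kato,St}]\label{Pstd}
\mbox{}
\begin{enumerate}
\item[$(1)$] $\|P_M-P_N\|=\max\{\delta(M,N),\delta(N,M)\}$. If this number is less than $1$, then $\dim M=\dim N$.
\item[$(2)$] For each finite $r$, the map $A\mapsto A^+$ is continuous on $\mathcal F_r$. Hence so is
$A\mapsto P_{R(A)}=AA^+$.
\end{enumerate}
\end{proposition}

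If $Q,Q'$ are idempotent and $x\in R(Q)$, then $\dist(x,R(Q'))\le\|(Q-Q')x\|$. So (1) gives
\begin{equation}\label{idem}
\|P_{R(Q)}-P_{R(Q')}\|\le\|Q-Q'\|.
\end{equation}

Call $(A,P_T)$ \emph{admissible} if $T\ne\{0\}$ and $A$ is bounded below on $T$. The representation in the next lemma
is the case $S=(AT)^\perp$ of the formula $A_{T,S}^{(2)}=(P_{S^\perp}AP_T)^+$ in \cite[Lemma 2.4]{DX2}.

\begin{lemma}\label{Ladm}
\mbox{}
\begin{enumerate}
\item[$(1)$] Admissibility is an open condition on $(A,P_T)$. On the admissible pairs,
$A^{(2)}_{T,(AT)^\perp}=(AP_T)^+$ and $P_{AT}$ are continuous functions of $(A,P_T)$.
If $A$ is bounded below by $c$ on $T$, then $\|(AP_T)^+\|\le1/c$.
\item[$(2)$] A set $\mathcal C$ carries a branch if and only if there is a continuous projection valued map $P$ on
$\mathcal C$ such that $(A,P(A))$ is admissible for all $A\in\mathcal C$.
\end{enumerate}
\end{lemma}
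\begin{proof}
(1) The operator $A$ is bounded below on $T$ exactly when $\Gamma=P_TA^*AP_T+I-P_T$ is invertible.
In that case $G=\Gamma^{-1}P_TA^*$ vanishes on $(AT)^\perp$, and $GAx=x$ for $x\in T$.
Therefore $G=(AP_T)^+=A^{(2)}_{T,(AT)^\perp}$ and $AG=P_{AT}$. All the assertions follow.

(2) Given $P$, use (1). Given a branch $G$, let $P(A)$ be the projection onto $R(G(A))$, which is the range of the
idempotent $G(A)A$. Then $P$ is continuous by \eqref{idem}, and $\|x\|\le\|G(A)\|\|Ax\|$ for $x\in R(P(A))$.
\end{proof}

Stability lets us replace arbitrary subsets by open ones. For the analogous fact about Lusternik--Schnirelmann
category, see \cite{Sr}.

\begin{lemma}\label{Lopen}
If $\mathcal C\subset B(X,Y)$ carries a branch, then so does some open set containing $\mathcal C$.
\end{lemma}
\begin{proof}
Take $P$ as in Lemma \ref{Ladm} (2). For $C\in\mathcal C$ choose $\eta_C\in(0,1/4]$ such that $(A,P')$ is admissible
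whenever $\|A-C\|<\eta_C$ and $P'$ is a projection with $\|P'-P(C)\|\le2\eta_C$.
Then choose $\delta_C\in(0,\eta_C]$ such that
$$
\|P(C')-P(C)\|\le\eta_C\qquad(C'\in\mathcal C,\ \|C'-C\|<2\delta_C).
$$
Let $\mathcal U$ be the union of the open balls with centres $C$ and radii $\delta_C$.
Take a locally finite partition of unity $(\psi_C)$ on $\mathcal U$ subordinate to these balls, and put
$F(A)=\sum_C\psi_C(A)P(C)$.

Fix $A\in\mathcal U$. Among the finitely many $C$ with $\psi_C(A)>0$, let $C_0$ have the largest $\delta_C$,
and put $\eta=\eta_{C_0}$. All these $C$ satisfy $\|C-C_0\|<2\delta_{C_0}$, so $\|F(A)-P(C_0)\|\le\eta$.
Thus the spectrum of $F(A)$ lies in $[0,\eta]\cup[1-\eta,1]$.
Let $\chi$ be a fixed continuous function equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$.
Then $\chi(F(A))$ is a projection within $2\eta$ of $P(C_0)$, so $(A,\chi(F(A)))$ is admissible.
Since $\chi(F(A))$ is continuous in $A$, Lemma \ref{Ladm} (2) applies.
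\end{proof}

For integers $1\le d<n$ put
$$
\Lambda_{n,d}=\Big\{\lambda\in[0,1]^n:\sum_{a=1}^n\lambda_a=n-d\Big\},
$$
and let $\supp\lambda=\{a:\lambda_a\ne0\}$. The next lemma allows us to treat sets of ranks with gaps.
The connectivity statement in its proof is a known property of rank selected posets \cite{Bj};
we include a direct argument.

\begin{lemma}\label{Lh}
Let $\Omega=\{r_0<r_1<\dots<r_d\}$ be a set of positive integers with $d\ge1$ and $r_d=n$.
There is a continuous map $h\colon\Lambda_{n,d}\to[0,1]^n$ such that $\supp h(\lambda)\subset\supp\lambda$ and
$|\supp h(\lambda)|\in\Omega$ for all $\lambda$.
\end{lemma}
\begin{proof}
Subdivide the standard simplex of $\mathbb R^n$ barycentrically. The vertices $b_J$ correspond to the nonempty sets
$J\subset\{1,\dots,n\}$, and the simplices to the chains $J_0\subsetneq\dots\subsetneq J_j$.
An interior point of such a simplex has support $J_j$, and its largest coordinates are those in $J_0$.
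Let $K(J)$ be the subcomplex spanned by the $b_{J'}$ with $J'\subset J$ and $|J'|\in\Omega$.
It is nonempty if $|J|\ge r_0$.

We claim that, if $1\le j\le d$ and $|J|\ge r_j$, every continuous map from the boundary of a $j$-ball to $K(J)$
extends over the ball. If $|J|\in\Omega$, this holds because $K(J)$ is a cone.
Otherwise let $t$ be the number of elements of $\Omega$ smaller than $|J|$, so that $j+1\le t\le|J|-1$.
Then $K(J)$ lies in the boundary $\Sigma$ of the face $J$, a sphere of dimension $|J|-2\ge j$.
The remaining vertices of $\Sigma$ span a complex $K'$ of dimension $|J|-2-t$ (empty if $t=|J|-1$).
The given map extends to a map of the ball into $\Sigma$. As $j+\dim K'<\dim\Sigma$, general position lets us move
this extension off $K'$ without changing its boundary values. Finally $\Sigma\setminus K'$ retracts onto $K(J)$:
delete the barycentric weights of the vertices of $K'$ and normalize. This proves the claim.

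Let $K_0$ be the subcomplex spanned by the $b_J$ with $|J|\ge n-d$. For a simplex
$J_0\subsetneq\dots\subsetneq J_j$ of $K_0$ we have $j\le d$ and $|J_j|\ge n-d+j\ge r_j$.
By the claim and induction on $j$, there is a continuous map $g$ on $K_0$ that sends each such simplex into $K(J_j)$.
Thus $\supp g(y)\subset\supp y$ and $|\supp g(y)|\in\Omega$ for $y\in K_0$.

For $\lambda\in\Lambda_{n,d}$, the $(n-d)$-th largest coordinate $c(\lambda)$ is positive.
Put $y_a=\min\{\lambda_a,c(\lambda)\}$. The point $y/\sum_ay_a$ has the same support as $\lambda$, and it lies in $K_0$
because at least $n-d$ of its coordinates are maximal. Define $h(\lambda)$ to be its image under $g$.
\end{proof}

\begin{lemma}\label{Lorth}
Let $M_1,\dots,M_s$ be infinite dimensional closed subspaces of a Hilbert space $H$, and let $F\subset B(H,H)$ be finite.
There are isometries $V_j\colon\ell^2\to H$ with $R(V_j)\subset M_j$ such that $V_i^*BV_j=0$ for $i\ne j$ and
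$B\in F\cup\{I\}$.
\end{lemma}
\begin{proof}
Let $(e_m)$ be the standard basis of $\ell^2$, and arrange the pairs $(j,m)$ in a sequence.
Choose unit vectors $V_je_m\in M_j$ in this order, each orthogonal to $v$, $Bv$ and $B^*v$ for all $B\in F$ and all
vectors $v$ chosen earlier. Each step imposes only finitely many conditions.
\end{proof}

\section{Main results}

The lower bounds all come from one coincidence lemma. For a Hilbert space $E$ of finite dimension $m$,
let $\Her(E)$ be the real space of selfadjoint operators on $E$ with the inner product $\tr(BC)$.
Let $\mathbb P(E)$ be the space of lines in $E$, and $\Fl(E)$ the manifold of $m$-tuples $L=(L_1,\dots,L_m)$ of
mutually orthogonal lines. Put $M(E)=\Fl(E)\times\mathbb R^m$ and
$$
q\colon M(E)\to\Her(E),\qquad q(L,\mu)=\sum_{a=1}^m\mu_aP_{L_a}.
$$
The degree of $q$ is computed below in the classical way, as in Weyl's integration formula (cf.\ \cite[Chapter IV]{BD}).

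\begin{lemma}\label{Lkey}
Let $E_0\subset E$ be Hilbert spaces of finite dimensions $n\ge2$ and $m$, and let $d\ge1$. Put
$$
M=M(E_0)\times M(E)^d,\qquad\mathcal H=\Her(E_0)\times\Her(E)^d,\qquad\Pi=\mathbb P(E_0)^{dm}.
$$
Write the points of $M$ as $\xi=((L_i,\mu_i))_{i=0}^d$, and those of $\Pi$ as $\ell=(\ell_{ia})$ with
$1\le i\le d$, $1\le a\le m$. Put $\mathbf q(\xi)=(q(L_i,\mu_i))_{i=0}^d$.
Then for every bounded continuous map $f\colon M\times\Pi\to\mathcal H$ there is a point $(\xi,\ell)$ such that
$$
\mathbf q(\xi)=f(\xi,\ell)\quad\text{and}\quad P_{E_0}L_{ia}\subset\ell_{ia}\quad(1\le i\le d,\ 1\le a\le m).
$$
\end{lemma}
\begin{proof}
The manifolds $M(E)$ and $\Her(E)$ both have dimension $m^2$, and $q$ is proper because the operator norm of
$q(L,\mu)$ is $\max_a|\mu_a|$. Identify $\Fl(E)$ with $U(m)/\mathbb T^m$ and give it an invariant orientation.
In left translated coordinates, the derivative of $q$ at $(u\mathbb T^m,\mu)$ is
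$$
(Z,\dot\mu)\longmapsto u\big([Z,\diag\mu]+\diag\dot\mu\big)u^*,
$$
where $Z$ is skew-Hermitian with zero diagonal. The commutator multiplies the complex entry $Z_{ab}$ by the real
number $\mu_b-\mu_a$. Conjugation by $u$ preserves orientation, since $U(m)$ is connected.
So, for a suitable orientation of $\Her(E)$, the Jacobian is a positive multiple of $\prod_{a<b}(\mu_a-\mu_b)^2$.
An operator with distinct eigenvalues therefore has $m!$ preimages, and the Jacobian is positive at all of them.
The same holds for $E_0$. Hence $\mathbf q$ is proper, and it has a regular value $B$ with exactly $n!(m!)^d$ preimages,
all of positive sign.

Consider the complex vector bundle $V$ over $M\times\Pi$ with fibres
$$
\bigoplus_{i=1}^d\bigoplus_{a=1}^m\Hom(L_{ia},E_0/\ell_{ia}).
$$
The projection $P_{E_0}$ induces a section $\sigma$ of $V$, which vanishes exactly when
$P_{E_0}L_{ia}\subset\ell_{ia}$ for all $i,a$. On $\{\xi\}\times\Pi$, the bundle $V$ is a product of copies of the
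quotient bundle $E_0/\ell$ over $\mathbb P(E_0)$. The quotient bundle has Euler number $1$, because a nonzero vector
of $E_0$ defines a holomorphic section with one simple zero. So $V$ has Euler number $1$ on $\{\xi\}\times\Pi$.

The sum of the trivial bundle with fibre $\mathcal H$ and $V$ is oriented, and its real rank is $\dim(M\times\Pi)$.
It has the sections
$$
s_t=\big(\mathbf q-tf-(1-t)B,\ \sigma\big),\qquad0\le t\le1.
$$
Since $\mathbf q$ is proper, $f$ is bounded and $\Pi$ is compact, all their zeros lie in one compact set.
Thus the intersection number of $s_t$ with the zero section does not depend on $t$ (cf.\ \cite[Chapter 5]{Hi}).
The zeros of $s_0$ lie in $\mathbf q^{-1}(B)\times\Pi$. Each $\xi\in\mathbf q^{-1}(B)$ contributes the sign of the
Jacobian at $\xi$ times the Euler number of $V$ on $\{\xi\}\times\Pi$, that is, $1$.
The intersection number is $n!(m!)^d\neq0$, so $s_1$ has a zero.
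\end{proof}

\begin{proposition}\label{Plow}
Let $E_0\subset X$ have finite dimension $n$, and let $1\le d<n$. Let $h\colon\Lambda_{n,d}\to[0,1]^n$ be continuous
with $\supp h(\lambda)\subset\supp\lambda$ for all $\lambda$, and put
$$
\mathcal Z=\{q(L,h(\lambda)):L\in\Fl(E_0),\ \lambda\in\Lambda_{n,d}\}\subset\Her(E_0).
$$
Let $A\colon\mathcal Z\to B(X,Y)$ be a continuous map such that $N(A(z))=N(zP_{E_0})$ whenever $z$ is singular.
Then $\nu(A(\mathcal Z))\ge d+1$.
\end{proposition}
\begin{proof}
Suppose that $\nu(A(\mathcal Z))\le d$. By Lemmas \ref{Ladm} and \ref{Lopen}, the compact set $\mathcal Z$ has an
open cover $U_1,\dots,U_d$ with continuous projection valued maps $P_i$ on $U_i$ such that the spaces
$T_i(z)=R(P_i(z))$ satisfy
\begin{equation}\label{star}
T_i(z)\neq\{0\},\qquad zP_{E_0}\text{ is injective on }T_i(z)\text{ if }z\text{ is singular}.
\end{equation}
From now on we use only \eqref{star} and continuity. Let $(\phi_i)$ be a partition of unity with compact supports
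$Z_i\subset U_i$.

First we pass to finite dimensions. By Proposition \ref{Pstd} (1), the set where $\dim T_i(z)=\infty$ is open and
closed in $U_i$. By \eqref{star} it contains no singular $z$, so we may redefine $T_i(z)=E_0$ there.
Now each $P_i(Z_i)$ is a compact set of finite rank operators. Hence there is a finite dimensional space $E$ with
$E_0\subset E\subset X$ such that $\|(I-P_E)P_i(z)\|<1$ for all $i$ and $z\in Z_i$.
For $z\in Z_i$, replace $T_i(z)$ by $P_ET_i(z)$. This preserves continuity by Lemma \ref{Ladm} (1), and it preserves
\eqref{star} because $P_{E_0}P_E=P_{E_0}$. Thus
$$
B_i(z)=\phi_i(z)P_i(z)|_E,
$$
extended by zero outside $Z_i$, is a continuous map from $\mathcal Z$ to $\Her(E)$.

Next we define a map to which Lemma \ref{Lkey} applies. Let $\pi$ be the nearest point map of $\Her(E_0)$ onto the
compact convex set
$$
\mathcal Q=\{\rho\in\Her(E_0):0\le\rho\le I,\ \tr\rho=n-d\},
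$$
and let $\pi_0$ be that of $\mathbb R^n$ onto $\Lambda_{n,d}$. For $(\xi,\ell)\in M\times\Pi$ put
\begin{align*}
\rho&=q(L_0,\mu_0),& z&=q\big(L_0,h(\pi_0(\mu_0))\big)\in\mathcal Z,\\
\theta_{ia}&=\mu_{ia}\prod_{b<a}\big(\phi_i(z)-\mu_{ib}\big),&
w&=\sum_{i=1}^d\sum_{a=1}^m\theta_{ia}P_{\ell_{ia}}\in\Her(E_0),
\end{align*}
where $m=\dim E$. The map $f=(\pi(\rho-w),B_1(z),\dots,B_d(z))$ is bounded and continuous.
By Lemma \ref{Lkey} there is a point at which, for $1\le i\le d$ and $1\le a\le m$,
\begin{equation}\label{system}
\rho=\pi(\rho-w),\qquad q(L_i,\mu_i)=B_i(z),\qquad P_{E_0}L_{ia}\subset\ell_{ia}.
\end{equation}
We work at this point.

If $\phi_i(z)=0$, then $\mu_i=0$ and all $\theta_{ia}$ vanish.
If $\phi_i(z)>0$, every $\mu_{ia}$ equals $0$ or $\phi_i(z)$, and not all are $0$.
Let $a(i)$ be the first index with $\mu_{i,a(i)}\ne0$. Then
$$
\theta_{i,a(i)}>0,\qquad\theta_{ia}=0\ \text{ for }a\neq a(i),\qquad L_{i,a(i)}\subset T_i(z).
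$$
It follows that $w\ge0$ and $\rank w\le d$.

The first equation in \eqref{system} shows that $\rho\in\mathcal Q$. So $\mu_0\in\Lambda_{n,d}$, and the support
condition on $h$ gives $N(\rho)\subset N(z)$. By the variational inequality for nearest points, the same equation gives
$$
\tr(w\rho)\le\tr(w\rho')\qquad(\rho'\in\mathcal Q).
$$
Take for $\rho'$ the projection onto an $(n-d)$-dimensional subspace of $N(w)$. We obtain $\tr(w\rho)=0$.

Choose $i$ with $\phi_i(z)>0$. Since $\rho\ge0$ and all $\theta_{ia}\ge0$, the equality $\tr(w\rho)=0$ forces
$\ell_{i,a(i)}\subset N(\rho)\subset N(z)$. Thus $z$ is singular. By the last condition in \eqref{system},
$zP_{E_0}$ vanishes on the line $L_{i,a(i)}\subset T_i(z)$. This contradicts \eqref{star}.
\end{proof}

We can now count the branches in finite rank. Write $\mathcal F_\Omega=\bigcup_{r\in\Omega}\mathcal F_r$.

\begin{theorem}\label{Tfin}
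Let $\Omega$ be a finite nonempty set of positive integers with $\max\Omega\le\min\{\dim X,\dim Y\}$. Then
$\nu(\mathcal F_\Omega)=|\Omega|$.
\end{theorem}
\begin{proof}
Proposition \ref{Pstd} (2) gives $\nu(\mathcal F_\Omega)\le|\Omega|$, which settles the case $|\Omega|=1$.
Otherwise put $n=\max\Omega$ and $d=|\Omega|-1$, and take $h$ from Lemma \ref{Lh}.
Choose an $n$-dimensional space $E_0\subset X$ and an isometry $U\colon E_0\to Y$.
The operators $A(z)=UzP_{E_0}$, $z\in\mathcal Z$, belong to $\mathcal F_\Omega$.
By Proposition \ref{Plow}, $\nu(\mathcal F_\Omega)\ge d+1$.
\end{proof}

For operators of rank at least $r$, it costs no further branches to prescribe the rank of the outer inverse and to
control its norm. Let $s_r(A)$ be the $r$-th largest singular value of $A$.

\begin{corollary}\label{Crank}
Let $n=\min\{\dim X,\dim Y\}$ be finite, let $1\le k\le r\le n$, and let $\varepsilon>0$.
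The operators of rank at least $r$ can be covered by $n-r+1$ sets, each carrying a branch with
$$
\rank G(A)=k,\qquad\|G(A)\|\le\frac{1+\varepsilon}{s_r(A)}.
$$
Fewer sets do not suffice, even without these two conditions.
\end{corollary}
\begin{proof}
The last assertion is contained in Theorem \ref{Tfin}. For the first, we may assume $X=\mathbb C^n$ by taking adjoints.
Let $Q_j$ be the projection onto the first $j$ coordinates, and put
$$
b(A)=\Big(|A|-\frac{s_r(A)}{1+\varepsilon}I\Big)_+ .
$$
This operator is continuous in $A$ and has rank at least $r$. On its range, $A$ is bounded below by
$s_r(A)/(1+\varepsilon)$. The rank of $b(A)Q_j$ is at most $k$ for $j=k$, is at least $k$ for $j=n-r+k$, and grows by
at most $1$ at each step. So the $n-r+1$ sets
$$
\{A:\rank A\ge r,\ \rank(b(A)Q_j)=k\},\qquad k\le j\le n-r+k,
$$
form a cover. On the $j$-th set take $T(A)=R(b(A)Q_j)$, and apply Proposition \ref{Pstd} (2) and Lemma \ref{Ladm} (1).
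\end{proof}

We turn to non-compact operators, and treat compact parameter spaces first. The method of the next lemma is a simple
case of the matrix diagonalization used by Kirchberg and R{\o}rdam for purely infinite $C^*$-algebras \cite{KR}.

\begin{lemma}\label{Lcpt}
Let $Z$ be a compact metric space, and let $C\colon Z\to B(X,Y)$ be continuous with non-compact values.
There is a continuous map $W\colon Z\to B(\ell^2,X)$ such that the operators $C(z)W(z)$ are bounded below by a
common constant.
\end{lemma}
\begin{proof}
Put $a(z)=C(z)^*C(z)$, and choose $\eta>0$ with $\|a(z)\|_e>4\eta$ for all $z$.
Take a finite partition of unity $(\phi_j)$ and points $z_j$ such that $\|a(z)-a(z_j)\|\le\eta$ whenever $\phi_j(z)>0$.
Apply Lemma \ref{Lorth} with $M_j$ the spectral subspace of $a(z_j)$ for $[4\eta,\infty)$, and with $F$ the set of
all $a(z_j)$. Put
$$
W(z)=\sum_j\sqrt{\phi_j(z)}\,V_j,\qquad\tilde a(z)=\sum_j\phi_j(z)a(z_j).
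$$
Then $W(z)$ is an isometry and $\|\tilde a(z)-a(z)\|\le\eta$. Also $\|\tilde a(z)-a(z_j)\|\le2\eta$ when $\phi_j(z)>0$.
Hence
$$
W(z)^*\tilde a(z)W(z)=\sum_j\phi_j(z)V_j^*\tilde a(z)V_j\ge2\eta I,
$$
and so $W(z)^*a(z)W(z)\ge\eta I$.
\end{proof}

Since $\mathcal E$ is neither locally compact nor separable, we need choices that can always be extended.
For $W,W'\in B(\ell^2,X)$, call $(W,W')$ \emph{independent for $A$} if $(x,y)\mapsto A(Wx+W'y)$ is bounded below on
$\ell^2\oplus\ell^2$. Call $W$ \emph{free for $A$} if such a $W'$ exists. We use three properties.
\begin{enumerate}
\item[(a)] Freeness is an open condition on $(A,W)$, because the same $W'$ works nearby.
\item[(b)] If $(W,W')$ is independent, then $(\cos t)W+(\sin t)W'$ is free for every real $t$, with partner
$-(\sin t)W+(\cos t)W'$.
\item[(c)] Let $AW$ be bounded below. Then $(W,W')$ is independent if and only if $(I-P_{R(AW)})AW'$ is bounded below.
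\end{enumerate}
For (c), use $\|(I-P_{R(AW)})AW'y\|=\inf_x\|A(Wx+W'y)\|$ together with
$\|AWx\|\le\|A(Wx+W'y)\|+\|AW'\|\|y\|$. Rotations as in (b) are familiar from the proof of Kuiper's theorem \cite{Ku}.

\begin{lemma}\label{Lext}
Let $D$ be the closed unit ball of $\mathbb R^j$, $j\ge0$, and let $A\colon D\to B(X,Y)$ be continuous with non-compact
values. Let $W\colon\partial D\to B(\ell^2,X)$ be continuous, with $W(z)$ free for $A(z)$ at every point.
Then $W$ has a continuous extension to $D$ with the same property.
\end{lemma}
\begin{proof}
Fix isometries $S_0,S_1$ of $\ell^2$ with orthogonal ranges. If $A(z)V$ is bounded below, then $(VS_0,VS_1)$ is
independent for $A(z)$. Together with Lemma \ref{Lcpt}, this settles the case $j=0$, where $\partial D$ is empty.

Let $j\ge1$. On $\partial D$ the map
$$
C(z)=\big(I-P_{R(A(z)W(z))}\big)A(z)
$$
is continuous by Lemma \ref{Ladm} (1), and its values are non-compact by (c).
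Lemma \ref{Lcpt} gives continuous maps $W_1$ on $\partial D$ and $W_2$ on $D$, and a number $\gamma>0$, such that
$CW_1$ and $AW_2$ are bounded below by $\gamma$. Then $AW_1$ is bounded below by $\gamma$ as well.

The operators $K(z)=(A(z)W_1(z))^*A(z)W_2(z)$, $z\in\partial D$, form a compact set.
Apply Lemma \ref{Lorth} with $M_1=M_2=\ell^2$ to a finite $\gamma^2/2$-net of this set.
We get isometries $V_1,V_2$ of $\ell^2$ with $\|V_1^*K(z)V_2\|\le\gamma^2/2$ on $\partial D$.
Replace $W_1$ by $W_1V_1$ and $W_2$ by $W_2V_2S_0$. Now $W_2$ is free on all of $D$, and $(W,W_1)$ is independent on
$\partial D$ by (c). The pair $(W_1,W_2)$ is also independent on $\partial D$, because
$$
\|A(W_1x+W_2y)\|^2\ge\gamma^2\big(\|x\|^2+\|y\|^2-\|x\|\|y\|\big)\ge\frac{\gamma^2}2\big(\|x\|^2+\|y\|^2\big).
$$
Two rotations as in (b) give a continuous map $\Phi$ on $\partial D\times[0,1]$ such that $\Phi(z,0)=W(z)$,
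$\Phi(z,1)=W_2(z)$, and $\Phi(z,t)$ is free for $A(z)$ for all $t$.

For $0<\delta<1$, $z\in\partial D$ and $0\le s\le1$ put
$$
\widehat W(sz)=W_2(sz)-W_2(z)+\Phi\big(z,\min\{1,(1-s)/\delta\}\big).
$$
This is a continuous extension of $W$, and it equals $W_2(sz)$ for $s\le1-\delta$.
As $\delta\to0$, the pairs $(A(sz),\widehat W(sz))$ with $s\ge1-\delta$ come uniformly close to the compact set of
pairs $(A(z),\Phi(z,t))$. By (a), $\widehat W$ is free everywhere when $\delta$ is small.
\end{proof}

\begin{theorem}\label{Tess}
Let $X$ and $Y$ be infinite dimensional, and let $\varepsilon>0$. There is a branch $G$ on the set $\mathcal E$ of all
non-compact operators such that, for every $A\in\mathcal E$,
$$
\dim R(G(A))=\infty,\qquad\|G(A)\|\le\frac{1+\varepsilon}{\|A\|_e}.
$$
\end{theorem}
\begin{proof}
It is enough to define $G$ on $\mathcal S=\{A:\|A\|_e=1\}$, and then to put $G(A)=G(A/\|A\|_e)/\|A\|_e$.
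Define $\eta>0$ by $1-3\eta=1/(1+\varepsilon)$. Since $\mathcal S$ is a metric space, there are a locally finite
partition of unity $(\phi_j)$ on $\mathcal S$ and operators $A_j\in\mathcal S$ such that $\|A-A_j\|\le\eta$ whenever
$\phi_j(A)>0$.

Let $K$ be the nerve of the sets $\{\phi_j>0\}$. Its simplices are the finite sets of indices for which these sets
have a common point. For a point $t=(t_j)$ of $K$, given by its barycentric coordinates, put
$$
L(t)=\sum_jt_jA_j,\qquad b(t)=\big(|L(t)|-(1-2\eta)I\big)_+\in B(X,X).
$$
The operator $L(t)$ is within $\eta$ of a member of $\mathcal S$. So $\|L(t)\|_e\ge1-\eta$, and $b(t)$ is non-compact.
The map $b$ is continuous on each closed simplex.

Apply Lemma \ref{Lext} to $b$ (with $Y=X$) on all vertices, then on all edges, and so on by induction on the dimension.
This yields a map $W\colon K\to B(\ell^2,X)$, continuous on each closed simplex, such that $b(t)W(t)$ is bounded below
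for every $t$.

For $A\in\mathcal S$ put $t(A)=(\phi_j(A))$ and $V(A)=b(t(A))W(t(A))$. Near any given operator, $t(A)$ stays in a
finite subcomplex of $K$. Hence $V$ is continuous. By Lemma \ref{Ladm} (1), so is the projection onto the infinite
dimensional space $T(A)=R(V(A))$. This space lies in the spectral subspace of $|L(t(A))|$ for $[1-2\eta,\infty)$,
and $\|A-L(t(A))\|\le\eta$. So $A$ is bounded below by $1-3\eta$ on $T(A)$.
By Lemma \ref{Ladm} (1), $G(A)=(AP_{T(A)})^+$ has the required properties.
\end{proof}

The norm bound cannot be improved. If $G$ is an outer inverse of infinite rank, then $GA$ is a non-compact idempotent,
so $1\le\|GA\|_e\le\|G\|\|A\|_e$. Moreover $\varepsilon=0$ fails for $A=\diag(1-1/j)$ on $\ell^2$:
here $\|A\|_e=1$ and $\|Ax\|<\|x\|$ for all $x\ne0$, so every nonzero outer inverse has norm greater than $1$.

Theorem \ref{Tfin} covers every union of classes when $X$ or $Y$ is finite dimensional.
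The next theorem completes the answer.

\begin{theorem}\label{Tmain}
Let $X$ and $Y$ be infinite dimensional, and let $\mathcal C$ be the union of a nonempty collection of the classes
$\mathcal F_1,\mathcal F_2,\dots,\mathcal K,\mathcal E$.
\begin{enumerate}
\item[$(1)$] If the collection is finite and does not include $\mathcal K$, then $\nu(\mathcal C)$ is the number of
classes in it.
\item[$(2)$] In every other case, $\nu(\mathcal C)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix an orthonormal sequence $(e_j)$ in $X$ with closed span $H$, and an isometry $U\colon H\to Y$.
Once $n$ is chosen, $E_0$ denotes the span of $e_1,\dots,e_n$.

(1) The upper bound follows from Theorems \ref{Tfin} and \ref{Tess}. It remains to show that
$\nu(\mathcal F_\Omega\cup\mathcal E)\ge|\Omega|+1$ for finite nonempty $\Omega$.
Put $n=1+\max\Omega$ and $d=|\Omega|$, and take $h$ from Lemma \ref{Lh} for the set $\Omega\cup\{n\}$.
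For $z\in\mathcal Z$ put
$$
A(z)=U\big(zP_{E_0}+(\det z)(P_H-P_{E_0})\big).
$$
If $z$ is invertible, then $A(z)\in\mathcal E$. If $z$ is singular, then $A(z)=UzP_{E_0}\in\mathcal F_\Omega$.
Proposition \ref{Plow} gives the required bound.

(2) Since $\nu$ is monotone, (1) reduces the assertion to $\nu(\mathcal K)=\infty$.
Suppose that $\nu(\mathcal K)=d<\infty$. Define $D\in B(H,H)$ by $De_j=2^{-j}e_j$, and put
$$
\mathcal A=\{a\in B(H,H):0\le a\le I,\ \tr(I-a)\le d\},\qquad\Psi(a)=UDaDP_H.
$$
The set $\mathcal A$ is compact in the weak operator topology, because the trace is lower semicontinuous on positive
operators. As $D$ is compact, $\Psi$ is continuous on bounded sets from that topology to the norm topology.
Thus $\Psi(\mathcal A)$ is norm compact. For $a\in\mathcal A$ we have $\dim N(DaD)\le\dim N(a)\le d$,
so $\Psi(\mathcal A)\subset\mathcal K$. By Lemma \ref{Lopen} there is $\delta>0$ such that the $\delta$-neighbourhood
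$\mathcal U$ of $\Psi(\mathcal A)$ satisfies $\nu(\mathcal U)\le d$.

Choose $n>d$ with $4^{-n}<\delta$, and take $h(\lambda)=\lambda$ in Proposition \ref{Plow}.
For $z\in\mathcal Z$ we have $z\oplus I\in\mathcal A$, relative to $H=E_0\oplus(H\ominus E_0)$, and
$\|\Psi(z\oplus I)-\Psi(z\oplus0)\|\le4^{-n}$. So $\Psi(z\oplus0)\in\mathcal U$.
Let $D_0$ be the invertible operator on $X$ that equals $D$ on $E_0$ and $I$ on $E_0^\perp$, and put
$$
A(z)=\Psi(z\oplus0)D_0^{-1}=UDzP_{E_0}.
$$
If $G$ is an outer inverse of $\Psi(z\oplus0)$, then $D_0G$ is an outer inverse of $A(z)$.
Hence $\nu(A(\mathcal Z))\le d$. Since $N(A(z))=N(zP_{E_0})$, this contradicts Proposition \ref{Plow}.
\end{proof}

The use of an infinite dimensional compact family in (2) was suggested by the nontrivial continuous fields of
Hilbert spaces of Dixmier and Douady \cite{DD}.

Our last result concerns perturbation bounds. The local estimates in \cite[Theorem 3.6]{DX2} depend only on $\|A\|$,
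$\|A^{(2)}_{T,S}\|$ and the size of the perturbation. The branch of Theorem \ref{Tess} is bounded on
$\{A:\|A\|=\|A\|_e=1\}$, so one might expect to choose it uniformly continuous there. This is impossible, even on diagonal
operators. The second half of the proof is the interlacing argument of Raynaud \cite{Ra} and Kalton \cite{Ka}.

\begin{theorem}\label{Tunif}
Let $(e_j)$ and $(f_j)$ be infinite orthonormal sequences in $X$ and $Y$. Let $\mathcal D$ consist of the operators
$$
Ax=\sum_{j=1}^\infty a_j\langle x,e_j\rangle f_j
$$
with $0\le a_j\le1$ for all $j$ and $a_j=1$ for all large $j$. Then no branch on $\mathcal D$ is uniformly continuous.
In particular, no branch on $\{A:\|A\|=\|A\|_e=1\}$ is uniformly continuous.
\end{theorem}
\begin{proof}
Suppose that $G$ is a uniformly continuous branch on $\mathcal D$. Since $\mathcal D$ is bounded and convex,
$\beta=\sup\|G(A)\|$ is finite. So $G(A)A$ is uniformly continuous, and by \eqref{idem} so is $P(A)=P_{R(G(A))}$.
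Choose a positive integer $m$ such that $\|P(A)-P(B)\|\le1/2$ whenever $\|A-B\|\le1/m$.

Fix $A_0\in\mathcal D$ and a unit vector $u_0\in R(P(A_0))$. For $A\in\mathcal D$ put $A_j=A_0+\frac jm(A-A_0)$ and
$$
u(A)=P(A_m)P(A_{m-1})\cdots P(A_1)u_0.
$$
The map $u$ is uniformly continuous, and $u(A)\in R(P(A))$. Since $\|A_j-A_{j-1}\|\le1/m$, we have
$\|P(A_j)y\|\ge\|y\|/2$ for $y\in R(P(A_{j-1}))$. So $2^{-m}\le\|u(A)\|\le1$, and
\begin{equation}\label{lower}
\|Au(A)\|\ge c:=2^{-m}/\beta\qquad(A\in\mathcal D).
\end{equation}
Choose a positive integer $k$ such that $\|u(A)-u(B)\|\le c$ whenever $\|A-B\|\le1/k$.

For $\mathbf n=(n_1<\dots<n_k)$ let $A_{\mathbf n}\in\mathcal D$ have the entries $a_j=|\{i:n_i<j\}|/k$, and put
$u_{\mathbf n}=u(A_{\mathbf n})$. If $n_1<n_1'<n_2<\dots<n_k<n_k'$, then $\|A_{\mathbf n}-A_{\mathbf n'}\|\le1/k$, so
\begin{equation}\label{inter}
\|u_{\mathbf n}-u_{\mathbf n'}\|^2\le c^2.
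\end{equation}
Fix a free ultrafilter on $\mathbb N$, and write $\lim_{\mathbf n}$ for the iterated limit
$\lim_{n_1}\cdots\lim_{n_k}$ along it. Let $v=\lim_{\mathbf n}u_{\mathbf n}$ in the weak topology, and let
$\alpha=\lim_{\mathbf n}\|u_{\mathbf n}\|^2$.

Apply $\lim_{n_1}\lim_{n_1'}\cdots\lim_{n_k}\lim_{n_k'}$ to \eqref{inter}. Each of these limits affects only one factor
of $\langle u_{\mathbf n},u_{\mathbf n'}\rangle$, so this inner product has iterated limit $\|v\|^2$.
Hence $2\alpha-2\|v\|^2\le c^2$, and
$$
\lim_{\mathbf n}\|u_{\mathbf n}-v\|^2=\alpha-\|v\|^2\le c^2/2.
$$
Also $\|A_{\mathbf n}v\|^2\le\sum_{j>n_1}|\langle v,e_j\rangle|^2$, which tends to $0$ as $n_1\to\infty$. By \eqref{lower},
$$
c\le\lim_{\mathbf n}\|A_{\mathbf n}u_{\mathbf n}\|
\le\lim_{\mathbf n}\big(\|u_{\mathbf n}-v\|+\|A_{\mathbf n}v\|\big)\le c/\sqrt2,
$$
a contradiction. The last assertion follows because $\|A\|=\|A\|_e=1$ on $\mathcal D$.
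\end{proof}

\begin{thebibliography}{99}
\bibitem{Bj} A. Bj\"orner, Shellable and Cohen--Macaulay partially ordered sets,
Trans. Amer. Math. Soc., 260 (1980), 159--183.

\bibitem{Bo} E. Boasso, Further results on the $(b,c)$-inverse, the outer inverse $A^{(2)}_{T,S}$ and the
Moore--Penrose inverse in the Banach context, arXiv:1710.10065.

\bibitem{BD} T. Br\"ocker and T. tom Dieck, Representations of Compact Lie Groups, Springer--Verlag, New York, 1985.

\bibitem{CM} E. Chiumiento and P. Massey, Geometric approach to the Moore--Penrose inverse and the polar decomposition
of perturbations by operator ideals, arXiv:2312.02693.

\bibitem{CMM} G. Corach, A. Maestripieri and M. Mbekhta, Metric and homogeneous structure of closed range operators,
J. Operator Theory, 61 (2009), 171--190.

\bibitem{DD} J. Dixmier and A. Douady, Champs continus d'espaces hilbertiens et de $C^*$-alg\`ebres,
Bull. Soc. Math. France, 91 (1963), 227--284.

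\bibitem{DX1} F. Du and Y. Xue, Perturbation analysis of $A^{(2)}_{T,S}$ on Banach spaces,
Electron. J. Linear Algebra, 23 (2012), 586--598.

\bibitem{DX2} F. Du and Y. Xue, Perturbation analysis of $A^{(2)}_{T,S}$ on Hilbert spaces, arXiv:1209.1767.

\bibitem{Hi} M. W. Hirsch, Differential Topology, Springer--Verlag, New York, 1976.

\bibitem{Iz} S. Izumino, Convergence of generalized inverses and spline projectors,
J. Approx. Theory, 38 (1983), 269--278.

\bibitem{Ka} N. J. Kalton, Coarse and uniform embeddings into reflexive spaces, Q. J. Math., 58 (2007), 393--414.

\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, Springer--Verlag, New York, 1984.

\bibitem{KR} E. Kirchberg and M. R{\o}rdam, Infinite non-simple $C^*$-algebras: absorbing the Cuntz algebra
$\mathcal O_\infty$, Adv. Math., 167 (2002), 195--264.

\bibitem{Ku} N. H. Kuiper, The homotopy type of the unitary group of Hilbert space, Topology, 3 (1965), 19--30.

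\bibitem{NC} M. Z. Nashed and X. Chen, Convergence of Newton-like methods for singular operator equations using
outer inverses, Numer. Math., 66 (1993), 235--257.

\bibitem{Ra} Y. Raynaud, Espaces de Banach superstables, distances stables et hom\'eomorphismes uniformes,
Israel J. Math., 44 (1983), 33--52.

\bibitem{Sc} A. S. Schwarz, The genus of a fiber space, Amer. Math. Soc. Transl. (2), 55 (1966), 49--140.

\bibitem{Sm} S. Smale, On the topology of algorithms, I, J. Complexity, 3 (1987), 81--89.

\bibitem{Sr} T. Srinivasan, On the Lusternik--Schnirelmann category of Peano continua,
Topology Appl., 160 (2013), 1742--1749.

\bibitem{St} G. W. Stewart, On the continuity of the generalized inverse, SIAM J. Appl. Math., 17 (1969), 33--45.
\end{thebibliography}
\end{document}
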